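# DEGREE OF NECESSARY OPTIMALITY CONDITIONS WITHOUT MULTIPLIERS OR CONSTRAINT QUALIFICATIONS FOR POLYNOMIAL OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies necessary optimality conditions that are written as polynomial equations in a point and the gradient of the cost function, and that hold for every cost function with no constraint qualification. The condition that Iori and Ohtsuka obtained from the quadratic penalty function method is of this kind. For problems with $n$ variables whose cost function and equality constraints have degree at most $d$, we determine the worst-case degree of such conditions up to factors depending only on $n$. First, we construct a feasible set on which their algorithm returns equations of degree at least $(d-1)d^{n-2}$ whenever its candidates are finite in number, however the constraints are written. Next, we show that degree of order $d^{n/2}$ suffices for a different condition with finitely many candidates for generic cost functions, and that no condition of this kind does better. More generally, the optimal order for generic candidate sets of dimension less than $k$, where $1\le k\le n-1$, is $d^{n/(k+1)}$. It is $d^{(n-1)/k}$ for conditions that retain all feasible limit points of the penalty function method.

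**Keywords:** Nonlinear programming, optimality condition, polynomial optimization, degree bound

## 1. Introduction

A necessary optimality condition replaces a search over the feasible set by the solution of equations. Its usefulness depends on how many candidates it leaves and on how complicated the equations are. The Karush-Kuhn-Tucker (KKT) conditions are simple, but they can miss a minimizer unless a constraint qualification (CQ) holds. The Fritz John (FJ) conditions need no CQ, and for equality constraints their multipliers can be eliminated by using Jacobian minors of low degree [13]. However, they accept every feasible point at which the constraint gradients are dependent, and there may be a continuum of such points.

Iori and Ohtsuka [9] proposed a remedy for polynomial problems. They started from a sequential optimality condition related to the approximate-KKT conditions [3] and computed the limit of the penalty parameter symbolically by means of a tangent cone. The result is a set of polynomial equations, free of multipliers, that holds at every local minimizer. They showed by an example that it can have finitely many solutions when the FJ conditions have infinitely many. They did not estimate the degree of the equations.

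A simple example shows why this degree can be large. Two equations of degree $d$ in $\mathbf R^3$ can define a line together with $d(d-1)$ other lines crossing it at distinct points. We will see that every crossing is a limit point of the penalty function method, whatever the cost function is. A polynomial that vanishes at all the crossings but not on the whole line has degree at least $d(d-1)$. For most cost functions, however, no crossing is a minimizer. This leads us to ask *how low the degree of a necessary condition can be if it requires no CQ and leaves only finitely many candidates.*

Related work answers different questions. Nie and Ranestad [14] counted the KKT points of generic problems. Maxim et al. [11] described limits of critical points in terms of singularity theory. Minimizers at singular points can be reached by recursion on singular loci [1, 4, 10], which produces a separate system for each piece of the feasible set. The classical bound by the degree of a variety [6, 12], combined with Bézout's theorem, gives a single system whose degree is of order $d^n$. To the best of our knowledge, neither a smaller order nor an exponential lower bound has been established.

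We consider constrained optimization problems (COPs)

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s. t. } g(x)=0, \tag{1.1}$$

where $f$ is a polynomial and $g=(g_1,\dots,g_m)$ consists of polynomials of degree at most $d$. We assume that $n,d\ge2$, that $g\not\equiv0$, and that the feasible set $\mathcal X$ is nonempty. The conditions under study have the form $G(x,\nabla f(x))=0$. The polynomials $G$ may depend on $g$ in any manner but must serve for every $f$. Their degree is measured after substituting a generic $f$ of degree $d$. Table 1 summarizes the results. Each entry is both a lower and an upper bound, up to a factor depending only on $n$.

Table 1: Optimal worst-case order of the degree ($1\le k\le n-1$)

| Candidates for generic cost function | Conditions retaining all feasible limit points of penalty function method | All conditions |
|---|---|---|
| Finitely many | $d^{\,n-1}$ | $d^{\,n/2}$ |
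| Dimension less than $k$ | $d^{\,(n-1)/k}$ | $d^{\,n/(k+1)}$ |

The condition of [9] belongs to the upper left entry. Its degree can thus be improved to the square root of the Bézout number $d^n$, and no further within this class. The improvement cannot be obtained by rewriting the constraints or by making the condition stronger. Note that the last column does not cover conditions with auxiliary variables or case distinctions, or equations constructed anew for each cost function.

The paper proceeds as follows. Section 2 collects the algebraic tools and defines the class of conditions. Section 3 places the condition of [9] in this class. In Section 4, we construct the feasible sets that give the lower bounds, and in Section 5, we prove the matching upper bounds. Section 6 gives two examples, and Section 7 lists remaining questions.

**Notations**

For a set $E$ of polynomials, $\mathcal V(E)$ denotes its set of common *complex* zeros. A variety is an irreducible complex algebraic set. "Generic" means outside a proper algebraic subset. We write $h:=g^{\mathrm T}g$ and $\omega:=2d-1$, so the components of $\nabla h$ have degree at most $\omega$. The variable $v=(v_1,\dots,v_n)$ stands for the gradient of the cost function. $T_j$ denotes the Chebyshev polynomial of degree $j$, which takes each value in $(-1,1)$ at $j$ distinct real points.

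## 2. Mathematical Preliminaries

This section introduces the tools used later. We refer to [5] for basic algebraic geometry.

### 2.1. Degree and linear projection

**Lemma 2.1** ([6])**.** *A variety of degree at most $t$ is the zero set of polynomials of degree at most $t$. The Zariski closure of its image under a linear map has degree at most $t$.*

We also need the classical method of generic projection [12], in a form that keeps $x$ and $v$ apart.

**Lemma 2.2.** *Let $W\subset\mathbf C^{2n}$ be a variety of dimension $n+k$, where $1\le k\le n-1$, and let $P$ be a finite set disjoint from $W$. There exist $A\in\mathbf C^{n\times n}$ and $B\in\mathbf C^{(k+1)\times n}$ such that*

$$\phi(x,v):=(Bx,\ v+Ax) \tag{2.1}$$

*maps $W$ onto an irreducible hypersurface of degree $\deg W$ that is disjoint from $\phi(P)$.*

*Proof.* Consider a surjective linear map $\mathbf C^{2n}\to\mathbf C^{n+k+1}$ with generic kernel. It is finite and birational on $W$, and the image is a hypersurface of degree $\deg W$. The directions from a point of $P$ to $W$ form a set of dimension at most $n+k$ in $\mathbf P^{2n-1}$. The kernel has projective dimension $n-k-2$, so it avoids these directions.

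These properties depend only on the kernel. A generic subspace of dimension $n-k-1$ projects injectively to the $x$-space. Hence it has the form $\{Bx=0,\ v=-Ax\}$. □

### 2.2. Systems of equations and their degree

**Definition 2.1** (Necessary System)**.** *Let $\mathcal N\subset\mathbf R^{2n}$ be the set of all pairs $(\hat x,\nabla f(\hat x))$, where $f$ is a polynomial and $\hat x$ is a local minimizer of COP (1.1). A finite set $E\subset\mathbf R[x,v]$ is a necessary system if its elements vanish on $\mathcal N$. The candidates of $E$ for $f$ are the complex solutions of $G(x,\nabla f(x))=0$ $(G\in E)$.*

**Definition 2.2** (Weighted Degree)**.** *The weighted degree of $x^\alpha v^\beta$ is $|\alpha|+(d-1)|\beta|$. The weighted degree of a polynomial or a system is the largest weighted degree of its monomials.*

The weighted degree of $G$ equals the degree of $G(x,\nabla f(x))$ for a generic $f$ of degree $d$. This is because the gradient of a form of degree $d$ can take any value at a given nonzero point.

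**Definition 2.3** (Selectivity)**.** *A system $E$ is $k$-selective if $\dim\mathcal V(E)<n+k$.*

For any polynomial $f$, the candidates for $f+c^{\mathrm T}x$ correspond to the fiber over $c$ of the map $\mathcal V(E)\ni(x,v)\mapsto v-\nabla f(x)$. Therefore, if $E$ is $k$-selective, they form a set of dimension less than $k$ for generic $c$. For $k=1$, they are finite in number.

## 3. Penalty Function Method and its Limit Points

The starting point of [9] is the following convergence property.

**Lemma 3.1** ([9, Theorem 3.1], after [3])**.** *Let $\hat x$ be a local minimizer of COP (1.1), and let $r_\nu$ increase to infinity. Then there exist real points $x_\nu\to\hat x$ such that, for all large $\nu$,*

$$\nabla f(x_\nu)+2(x_\nu-\hat x)+r_\nu\nabla h(x_\nu)=0 .$$

To treat all cost functions at once, let us define

$$\mathcal S:=\{(x,v)\in\mathcal X\times\mathbf R^n \mid -r_\nu\nabla h(x_\nu)\to v\ \text{ for some real } x_\nu\to x,\ r_\nu\to+\infty\}.$$

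Thus $(x,\nabla f(x))\in\mathcal S$ means that $x$ is a feasible limit of approximate stationary points of the penalty functions $f+r_\nu h$. We call a system *sequential* if it vanishes on $\mathcal S$.

For the complex counterpart, let $\mathcal R$ be the Zariski closure of $\{(x,-r\nabla h(x))\mid x\in\mathbf C^n,\ r\in\mathbf C\}$, and let

$$\mathcal T:=\{(x,v)\in\mathcal R\mid\nabla h(x)=0\}.$$

The set $\mathcal R$ is a variety of dimension $n+1$ on which $\nabla h$ does not vanish identically. Together with Lemma 3.1, this gives

$$\mathcal N\subset\mathcal S\subset\mathcal T,\qquad\dim\mathcal T\le n. \tag{3.1}$$

Algorithm 1 of [9], which we call the *tangent cone algorithm*, starts from the equations

$$\nabla f(x)+2(x-y)+r\nabla h(x)=0. \tag{3.2}$$

It rewrites them in the coordinates $(1,x,y)/r$ and computes generators for the lowest-degree forms of the resulting ideal. Evaluating these at $(1,x,x)$ gives the output $\mathcal G\subset\mathbf R[x]$. The output is related to $\mathcal T$ as follows.

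**Proposition 3.1.** *$\mathcal V(\mathcal G)=\{x\in\mathbf C^n\mid(x,\nabla f(x))\in\mathcal T\}$ holds.*

*Proof.* Over $\mathbf C$, the lowest-degree forms define the union of the limits of secant lines at the origin [5, Chapter 9, §7]. Hence $x\in\mathcal V(\mathcal G)$ if and only if (3.2) has complex solutions with $x_\nu\to x$, $y_\nu\to x$, and $|r_\nu|\to\infty$. Since (3.2) can be solved for $y$, this is equivalent to

$$-r_\nu\nabla h(x_\nu)\to\nabla f(x)\quad\text{for some } x_\nu\to x,\ |r_\nu|\to\infty. \tag{3.3}$$

Condition (3.3) clearly implies $(x,\nabla f(x))\in\mathcal T$.

Conversely, let $(x,\nabla f(x))\in\mathcal T$. If $\nabla f(x)=0$, take $x_\nu=x$. Otherwise, the required sequences exist because the Zariski and Euclidean closures of a polynomial image coincide, and $\nabla h(x)=0$ forces $|r_\nu|\to\infty$. □

The condition of [9] is therefore equivalent to a $1$-selective sequential system. We can now define the quantities in Table 1.

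**Definition 3.1.** *For $1\le k\le n-1$, $D_k(n,d)$ is the least $D$ such that every $g$ as in (1.1) admits a $k$-selective necessary system of weighted degree at most $D$. The number $D_k^{\mathrm{seq}}(n,d)$ is defined in the same way with sequential systems.*

## 4. Construction of Feasible Sets and Lower Bounds

In this section, we construct a $k$-dimensional plane with many lines attached at each point of a large grid. A necessary system must respond either to the grid points or to the directions of the lines. A sequential system must respond to the grid points.

Let $l:=n-k-1$, and write $x=(a,z)$ with $a\in\mathbf R^k$ and $z=(z_0,\dots,z_l)$. Write $v=(v_a,v_z)$ accordingly. Choose integers $1\le q\le d$ and $1\le e\le d-1$, and let $U:=\{0,\dots,q-1\}^l$. Let $\sigma=(\sigma_1,\dots,\sigma_k)$ consist of real polynomials in $l$ variables of degree at most $e$, with the following two properties:

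- $\sigma(U)$ is a product of $k$ subsets of $[0,1)$, each having $M$ elements.
- Each point of $\sigma(U)$ has $N$ preimages in $U$.

Consider the $n-1$ constraints

$$\begin{aligned}
\prod_{c=0}^{q-1}(z_j-cz_0)&=0&&(j=1,\dots,l),\\
z_0^{\,e}\,T_{d-e}(a_i)-z_0^{\,e}\,\sigma_i(z_1/z_0,\dots,z_l/z_0)&=0&&(i=1,\dots,k).
\end{aligned} \tag{4.1}$$

They are polynomial equations of degree at most $d$. If $z_0=0$, the first group forces $z=0$, and the second group then holds. If $z_0\ne0$, they state that $z=z_0(1,u)$ for some $u\in U$ and that $T_{d-e}(a_i)=\sigma_i(u)$ for all $i$. Hence $\mathcal X$ is the union of the plane $\Pi:=\{z=0\}$ and the lines

$$L_{a,u}:=\{(a,\tau(1,u))\mid\tau\in\mathbf R\},\qquad u\in U,\quad T_{d-e}(a_i)=\sigma_i(u)\ \ (i=1,\dots,k).$$

The values of $a$ that occur form a grid $\Gamma$, which is a product of $k$ sets with $(d-e)M$ elements each. Over each $a\in\Gamma$ there are $N$ lines. Distinct lines meet only on $\Pi$.

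We will use the elementary fact that a polynomial of degree less than $(d-e)M$ that vanishes on $\Gamma$ is zero.

**Proposition 4.1.** *For constraints (4.1), let $G\in\mathbf R[x,v]$ vanish on $\mathcal N$. If the degree of $G$ in $x$ is less than $(d-e)M$ and its degree in $v$ is less than $N$, then $G$ vanishes on $\Pi\times\mathbf R^n$.*

*Proof.* Fix a line $L_{a,u}$ and a vector $v$ with $v_z^{\mathrm T}(1,u)=0$. Near a point of $L_{a,u}\setminus\Pi$, the feasible set is just this line, on which $v^{\mathrm T}x$ is constant. The point is therefore a local minimizer of $v^{\mathrm T}x$. Letting it tend to $\Pi$, we obtain

$$G((a,0),v)=0\quad\text{whenever } v_z^{\mathrm T}(1,u)=0. \tag{4.2}$$

For each $a\in\Gamma$, the polynomial $G((a,0),\cdot)$ thus vanishes on $N$ distinct hyperplanes, so it is zero. For each $v$, the polynomial $a\mapsto G((a,0),v)$ then vanishes on $\Gamma$, so it is also zero. □

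For sequential systems, the second assumption can be dropped. The reason is that each grid point is a mountain pass of the feasible set. The next proof uses the standard deformation argument for mountain passes [2].

**Lemma 4.1.** *Let $\mathcal X$ be the feasible set of (4.1), and define $\mathcal S$ by using any nonnegative $C^2$ function $h$ whose zero set is $\mathcal X$. Then $((a,0),v)\in\mathcal S$ for all $a\in\Gamma$ and all $v\in\mathbf R^n$.*

*Proof.* Translate $(a,0)$ to the origin. Let $L$ be one of the attached lines through it, and let $Z$ be the union of $\Pi$ and all the other lines. Then $\mathcal X=L\cup Z$ and $L\cap Z=\{0\}$. The set $\mathcal S$ is closed by a diagonal argument, so we may assume that $v$ is orthogonal to neither $\Pi$ nor $L$.

Suppose that $(0,v)\notin\mathcal S$, and put $P_r(x):=v^{\mathrm T}x+rh(x)$. There exist $\delta,\varepsilon,r_0>0$ such that

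$$\|\nabla P_r(x)\|\ge\varepsilon\qquad(\|x\|\le3\delta,\ r\ge r_0).$$

Choose $p_1\in\Pi$ and $p_2\in L$ of norm $\delta$ with $v^{\mathrm T}p_1<0$ and $v^{\mathrm T}p_2<0$. On the path $\gamma:=[p_1,0]\cup[0,p_2]$, we have $P_r\le0$. Fix $\tau>0$ smaller than $\delta$, $\operatorname{dist}(p_1,L)$, and $\operatorname{dist}(p_2,Z)$.

Move $\gamma$ for time $\tau$ along the unit vector field $-\nabla P_r/\|\nabla P_r\|$. The resulting path $\gamma_r$ lies in the ball of radius $2\delta$, and $P_r\le-\varepsilon\tau$ holds on it. Consequently,

$$v^{\mathrm T}x\le-\varepsilon\tau,\qquad h(x)\le2\delta\|v\|/r\qquad(x\in\gamma_r).$$

Along some sequence $r\to\infty$, the paths converge in the Hausdorff metric to a compact connected set $C$. The two inequalities give $C\subset\mathcal X\setminus\{0\}$. Since $C$ is connected, it lies in $L$ or in $Z$. However, $C$ contains points within distance $\tau$ of $p_1$ and of $p_2$, which contradicts the choice of $\tau$. □

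It remains to choose $\sigma$. We use two choices.

**(I)** Let $q=d$ and $e=1$, and take an integer $s\ge0$ with $ks\le l$. Put

$$\sigma_i(u):=\sum_{j=1}^{s}d^{-j}u_{(i-1)s+j}.$$

By uniqueness of expansions in base $d$, we have $M=d^s$ and $N=d^{\,l-ks}$.

**(II)** Let $K\in\{k,k+1\}$, $e=\lfloor d/2\rfloor$, $b=\lfloor(e+1)^{1/K}\rfloor$, and $q=b^K\le e+1$. For $i=1,\dots,K$, let $\psi_i$ be the polynomial of degree at most $q-1$ that sends each of $0,\dots,q-1$ to its $i$-th digit in base $b$ (with $\psi_i=0$ if $b=1$). Put

$$\sigma_i(u):=\sum_{j=1}^{l}b^{-j}\psi_i(u_j)\qquad(i=1,\dots,k).$$

Then $M=b^l$ and $N=b^{(K-k)l}$. Moreover, $b\ge\frac12(d/2)^{1/K}\ge d^{1/K}/4$.

These choices give the lower bounds. For $\theta\ge1$, let

$$\Lambda(\theta):=\max\{(d-1)d^{\lfloor\theta\rfloor-1},\ 4^{-n}d^{\theta}\}.$$

**Theorem 4.1.** *For $n,d\ge2$ and $1\le k\le n-1$,*

$$D_k(n,d)\ge\Lambda\Big(\frac n{k+1}\Big),\qquad D_k^{\mathrm{seq}}(n,d)\ge\Lambda\Big(\frac{n-1}k\Big).$$

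*More precisely, in each case there are $n-1$ constraints of degree at most $d$ for which any necessary (respectively, sequential) system of smaller weighted degree accepts a whole real $k$-dimensional plane for every cost function.*

*Proof.* By Proposition 4.1, a necessary system vanishes on $\Pi\times\mathbf R^n$ unless its weighted degree is at least $\min\{(d-e)M,(d-1)N\}$. Choice (I) with $s=\lfloor l/(k+1)\rfloor=\lfloor n/(k+1)\rfloor-1$ makes this number $(d-1)d^s$. Choice (II) with $K=k+1$ makes it at least

$$\tfrac d2\,b^l\ge\tfrac12\,4^{-l}d^{\,1+l/(k+1)}\ge4^{-n}d^{\,n/(k+1)}.$$

By Lemma 4.1, a sequential system vanishes on $\Pi\times\mathbf R^n$ unless its degree in $x$ is at least $(d-e)M$. Choice (I) with $s=\lfloor l/k\rfloor=\lfloor(n-1)/k\rfloor-1$ and choice (II) with $K=k$ give the second bound in the same way.

Finally, a system that vanishes on $\Pi\times\mathbf R^n$ is not $k$-selective. □

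We next apply the construction to the condition of [9] itself.

**Corollary 4.1.** *Let $\mathcal X$ be given by (4.1) with $k=1$ and choice (I) with $s=n-2$. Let $g$ be any polynomial map, of any degree, whose real zero set is $\mathcal X$.*

*(a) For every polynomial $f$, the output of the tangent cone algorithm either vanishes on the line $\Pi$ or contains a polynomial of degree at least $(d-1)d^{n-2}$. The latter holds for $f+c^{\mathrm T}x$ with generic $c$.*

*(b) Every necessary system whose real zeros lie in $\mathcal T$ has degree at least $(d-1)d^{n-2}$ in $x$.*

*Proof.* Here $\Gamma$ has $(d-1)d^{n-2}$ points. By Lemma 4.1, (3.1), and Proposition 3.1, the output vanishes at $(a,0)$ for all $a\in\Gamma$. It has finitely many zeros for generic $c$ because $\dim\mathcal T\le n$. This proves (a).

For (b), let $v^*$ be a unit vector along $\Pi$. By (4.2), each element of the system vanishes at $((a,0),v^*)$ for $a\in\Gamma$. If its degree in $x$ were less than $|\Gamma|$, the same would hold for all real $a$, and so $((a,0),v^*)\in\mathcal T$ for all real $a$.

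We use Hironaka's theorem on Thom stratifications [8]: $\mathcal V(h)$ has a finite partition into smooth locally closed algebraic sets such that every limit of multiples of $\nabla h$ at a point of a piece annihilates the tangent space of that piece. One piece contains all but finitely many points of $\Pi$. At these points we obtain $(v^*)^{\mathrm T}v^*=0$, a contradiction. □

**Remark 4.1.** *Proposition 4.1 extends to conditions that use higher derivatives of the cost function. Let $G$ be a polynomial in $x$ and the coefficients of a cost function of degree at most $d$, and suppose that $G$ vanishes at all local minimizers. At a point of $L_{a,u}\setminus\Pi$, consider the hyperplane of cost functions with zero derivative along the line. Then $G$ vanishes on the open part where the second derivative is positive, hence on the whole hyperplane. The rest of the proof is unchanged, with the degree in the coefficients in place of the degree in $v$.*

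## 5. Necessary Conditions of Optimal Degree

To match Theorem 4.1, we take all valid equations up to a given degree and show that their zero set contains no variety $W$ of dimension $n+k$. We project $W$ onto a hypersurface, find a valid equation by counting coefficients, and divide it by the equation of the hypersurface. The counting is that of Perron's theorem on algebraic dependence [15].

Let $\mathcal P_t$ be the complex span of the monomials $\xi^\alpha\eta^\beta$ with $|\alpha|+\omega|\beta|\le t$, where $\xi\in\mathbf C^{k+1}$ and $\eta\in\mathbf C^n$. Every factor of a nonzero element of $\mathcal P_t$ belongs to $\mathcal P_t$. If $R\in\mathcal P_t$ and $\phi$ has the form (2.1), then $R\circ\phi$ has weighted degree at most $t$.

The difference between the two columns of Table 1 appears in the next lemma. Lemma 3.1 allows all minimizers to be reached along one prescribed sequence of penalty parameters. Hence the penalty parameter need not be counted as a variable when only minimizers are to be retained.

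**Lemma 5.1.** *Let $1\le k\le n-1$, and let $\phi$ have the form (2.1).*

*(a) For $t=\lfloor2n\,\omega^{n/(k+1)}\rfloor$, some nonzero $R\in\mathcal P_t$ vanishes on $\phi(\mathcal N)$.*

*(b) For $t=\lfloor8n^2\omega^{(n-1)/k}\rfloor$, some nonzero $R\in\mathcal P_t$ vanishes on $\phi(\mathcal R)$.*

*Proof.* The map $(\alpha,\gamma)\mapsto(\alpha,\lfloor\gamma/\omega\rfloor)$, with the floor taken componentwise, sends the exponents with $|\alpha|+|\gamma|\le t$ to exponents occurring in $\mathcal P_t$. It is at most $\omega^n$-to-one. Since $n+k+1\le2n$, we have

$$\dim\mathcal P_t\ge\omega^{-n}\binom{t+n+k+1}{n+k+1}\ge\omega^{-n}\Big(1+\frac t{2n}\Big)^{k+1}\binom{t+n}n. \tag{5.1}$$

For $R\in\mathcal P_t$, consider

$$R\big(Bx,\ Ax-r\nabla h(x)\big). \tag{5.2}$$

This polynomial has degree at most $t$ in $x$ and at most $t/\omega$ in $r$.

(a) Here $1+t/(2n)>\omega^{n/(k+1)}$, so $\dim\mathcal P_t>\binom{t+n}n$. For each positive integer $r$, there is thus an $R_r\in\mathcal P_t$, with coefficient vector of norm one, for which (5.2) is zero as a polynomial in $x$. Choose an increasing sequence $r_\nu$ such that $R_{r_\nu}$ converges to some $R\ne0$.

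Let $(\hat x,v)\in\mathcal N$. Lemma 3.1, applied to this sequence, gives $x_\nu\to\hat x$ with $-r_\nu\nabla h(x_\nu)\to v$. Passing to the limit in $R_{r_\nu}(Bx_\nu,Ax_\nu-r_\nu\nabla h(x_\nu))=0$, we obtain $R(\phi(\hat x,v))=0$.

(b) Here $t\ge\omega$ and $(1+t/(2n))^k>4n\omega^{n-1}$. Therefore

$$\Big(1+\frac t{2n}\Big)^{k+1}>2t\,\omega^{n-1}\ge\omega^n\Big(1+\frac t\omega\Big).$$

By (5.1), $\dim\mathcal P_t>(1+t/\omega)\binom{t+n}n$. Hence (5.2) is zero as a polynomial in $(x,r)$ for some $R\ne0$. □

After division by the equation of $\phi(W)$, a polynomial may no longer vanish at the points of $\mathcal N$ that lie in $W$. We recover these points with a Jacobian minor, as in methods based on singular loci [4, 10]. Only one such step is needed.

**Lemma 5.2.** *Let $W\subset\mathbf C^{2n}$ be a variety with $\dim W>n$ and $\deg W\le t$, where $t\ge d$. Then some $J\in\mathbf C[x,v]$ of weighted degree at most $nt$ vanishes on $\mathcal N\cap W$ but not identically on $W$.*

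*Proof.* Let $Y$ be the Zariski closure of the projection of $W$ to the $x$-space. By Lemma 2.1, $\deg Y\le t$.

If some $g_i$ does not vanish identically on $Y$, take $J=g_i$. If $Y$ differs from its complex conjugate $\overline Y$, Lemma 2.1 gives a polynomial $J(x)$ of degree at most $t$ that vanishes on $\overline Y$ but not on $Y$. This suffices, since the real points of $Y$ lie in $\overline Y$.

We may thus assume that $Y=\overline Y\subset\mathcal V(g)$. Let $c:=n-\dim Y$, so that $1\le c\le n-1$. Reorder the coordinates so that $x_1,\dots,x_{n-c}$ are algebraically independent on $Y$. For $i=1,\dots,c$, let $F_i$ be the irreducible polynomial in $x_1,\dots,x_{n-c},x_{n-c+i}$ that vanishes on $Y$. Lemma 2.1 gives $\deg F_i\le t$. The derivative $\partial F_i/\partial x_{n-c+i}$ is nonzero and is not a multiple of $F_i$, so it does not vanish identically on $Y$. Hence $\nabla F_1,\dots,\nabla F_c$ are independent on a dense open subset $Y^\circ$ of $Y$.

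The pairs $(x,v)$ with $x\in Y^\circ$ and $v$ in the span of these gradients form a set of dimension $n$. Since $\dim W>n$, some minor $J$ of order $c+1$ of

$$[\,\nabla F_1(x)\ \cdots\ \nabla F_c(x)\ \ v\,]$$

does not vanish identically on $W$. Its weighted degree is at most $c(t-1)+d-1\le nt$.

Suppose that $J(\hat x,v)\ne0$ at a point of $\mathcal N\cap W$. The gradients are then independent at $\hat x$, so $\mathcal V(F_1,\dots,F_c)$ is a complex manifold of dimension $n-c$ near $\hat x$. It contains $Y$ and therefore coincides with $Y$ there.

Because $Y=\overline Y$ and $\hat x$ is real, $Y\cap\mathbf R^n$ is a real manifold of dimension $n-c$ near $\hat x$, whose tangent space spans that of $Y$. This manifold is contained in $\mathcal X$. Now $v$ is the gradient at $\hat x$ of a function with a local minimum on $\mathcal X$ at $\hat x$, so $v$ annihilates the tangent space. Thus $v$ lies in the span of the $\nabla F_i(\hat x)$, which contradicts $J(\hat x,v)\ne0$. □

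We can now state the improved necessary condition.

**Theorem 5.1.** *Let $n,d\ge2$ and $1\le k\le n-1$. Every $g$ as in (1.1) admits a $k$-selective necessary system that implies the FJ conditions and has weighted degree at most $3n^2(2d)^{n/(k+1)}$. Consequently,*

$$4^{-n}d^{\,n/(k+1)}\le D_k(n,d)\le3n^2(2d)^{n/(k+1)}.$$

*Proof.* Take $t$ as in Lemma 5.1(a). Then $t\ge d$ and $(n+1)t\le3n^2(2d)^{n/(k+1)}$. Let $E$ be a basis of the real polynomials of weighted degree at most $(n+1)t$ that vanish on $\mathcal N$. Since $\mathcal N$ is real, every complex polynomial with these two properties is a linear combination of $E$.

The FJ conditions are the vanishing of the $g_i$ and of the minors of order $m+1$ of $[\nabla g_1\ \cdots\ \nabla g_m\ \ v]$. These polynomials have weighted degree at most $nd$, so $E$ implies the FJ conditions.

Suppose that $\mathcal V(E)$ contains a variety $W$ of dimension $n+k$. Let $C_1,\dots,C_p$ be those irreducible components of the Zariski closure of $\mathcal N$ that are not contained in $W$. Choose a point of each $C_i\setminus W$, and apply Lemma 2.2 to these points. We obtain $\phi$ and an irreducible equation $F$ of $\phi(W)$ such that $\deg F=\deg W$ and $F\circ\phi$ vanishes identically on no $C_i$.

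Let $R$ be given by Lemma 5.1(a). Then $R\circ\phi$ is a linear combination of $E$, so it vanishes on $W$. Hence

$$R=F^{\mu}R_1,\qquad\mu\ge1,\qquad F\nmid R_1.$$

In particular, $\deg W=\deg F\le t$, and Lemma 5.2 provides a polynomial $J$. The polynomial $R_1\circ\phi$ vanishes on every $C_i$, because $C_i$ is irreducible, but it does not vanish identically on $W$.

Every point of $\mathcal N$ lies in $W$ or in some $C_i$. The product $J\cdot(R_1\circ\phi)$ therefore vanishes on $\mathcal N$, and its weighted degree is at most $(n+1)t$. It is thus a linear combination of $E$ and vanishes on $W$. This is impossible, since $W$ is irreducible and neither factor vanishes identically on it.

Hence $E$ is $k$-selective. The lower bound is given by Theorem 4.1. □

The same division, without Lemma 5.2, settles the sequential case.

**Theorem 5.2.** *For $n,d\ge2$ and $1\le k\le n-1$,*

$$4^{-n}d^{\,(n-1)/k}\le D_k^{\mathrm{seq}}(n,d)\le8n^2(2d)^{(n-1)/k}.$$

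*Moreover, $\mathcal T$ is exactly the zero set of a system of weighted degree at most $8n^2(2d)^{n-1}$.*

*Proof.* Take $t$ as in Lemma 5.1(b). Let $E$ be a basis of the real polynomials of weighted degree at most $t$ that vanish on $\mathcal T$. It is sequential by (3.1). Since $\mathcal T$ is invariant under conjugation, $E$ also spans the complex polynomials with these properties. In particular, $\nabla h$ vanishes on $\mathcal V(E)$.

Suppose that $\mathcal V(E)$ contains a variety $W$ of dimension $n+k$. Then $\mathcal R\not\subset W$. Apply Lemma 2.2 to one point of $\mathcal R\setminus W$, and let $F$ be the irreducible equation of $\phi(W)$. Write the polynomial of Lemma 5.1(b) as $F^\mu R_1$ with $F\nmid R_1$. Since $\mathcal R$ is irreducible, $R_1\circ\phi$ vanishes on $\mathcal R\supset\mathcal T$. It does not vanish identically on $W$, which contradicts $W\subset\mathcal V(E)$. This proves the upper bound, and Theorem 4.1 gives the lower bound.

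For the last assertion, let $k=1$ and take a point outside $\mathcal R$. Apply Lemma 2.2 to this point with $W=\mathcal R$. The irreducible equation $F$ of $\phi(\mathcal R)$ divides the polynomial of Lemma 5.1(b), so $F\in\mathcal P_t$. Then $F\circ\phi$ is a linear combination of $E$ that is nonzero at the point. Hence $\mathcal V(E)\subset\mathcal R$, and so $\mathcal V(E)=\mathcal T$. □

## 6. Examples

This section gives two instances of (4.1) with $k=1$. The first shows how a condition of lower degree works. The second shows the effect of the number of variables. In both, we write $v=(v_a,v_0,\dots,v_l)$.

**Example 1 (Illustrative example)**

Let $n=3$, and consider the constraints

$$g_1=\prod_{c=0}^{d-1}(z_1-cz_0),\qquad g_2=z_0T_{d-1}(a)-\frac{z_1}d .$$

This is the example mentioned in Section 1. By Corollary 4.1, the tangent cone algorithm needs degree at least $d(d-1)$ to leave finitely many candidates. In contrast, the system

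$$g_1,\qquad g_2,\qquad z_0v_0+z_1v_1,\qquad v_a\big(v_0+d\,T_{d-1}(a)\,v_1\big) \tag{6.1}$$

has weighted degree $3(d-1)$.

System (6.1) is necessary. Indeed, a minimizer on $\Pi$ satisfies $z=0$ and $v_a=0$, and a minimizer on $L_{a,u}$ satisfies $v_0+uv_1=0$ with $u=d\,T_{d-1}(a)$. It is also $1$-selective, because it imposes a nonzero equation on the product of each line with the $v$-space.

For a generic linear cost function, (6.1) rejects all $d(d-1)$ crossings but accepts $d-1$ other complex points of the $a$-axis. It is thus neither stronger nor weaker than the condition of [9]. Corollary 4.1 shows that this is unavoidable for a $1$-selective system of such low degree when $d\ge4$.

**Example 2 (Case with quadratic constraints)**

Let $d=2$ and $n=2s+2$. After rescaling $a$, choice (I) becomes

$$z_j(z_j-z_0)=0\quad(j=1,\dots,2s),\qquad az_0=\sum_{j=1}^s2^{s-j}z_j ,$$

and $\Gamma=\{0,\dots,2^s-1\}$. The FJ conditions add a single determinant of order $n$ to the constraints, and they accept all of $\Pi$. By Proposition 4.1, any necessary system that rejects even one point of $\Pi$ for even one cost function has weighted degree at least $2^{n/2-1}$.

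**Remark 6.1.** *Under the Shub-Smale $\tau$-conjecture [16], such a system with integer coefficients is also exponentially expensive to evaluate. The conjecture states that a nonzero univariate polynomial computed from its variable and $1$ by $\lambda$ ring operations has at most $(1+\lambda)^{O(1)}$ integer roots. The idea of relating elimination to polynomials with many integer roots goes back to [7].*

*Let $G\in\mathbf Z[x,v]$ vanish on $\mathcal N$, let $Q(a,v):=G((a,0),v)$ be nonzero, and let $G$ be computed from its variables and $1$ by $\lambda$ operations. Its degree is at most $2^\lambda$. If $Q(a,\cdot)=0$ for all $a\in\Gamma$, fix an integer vector $v$ with $Q(\cdot,v)\ne0$. Otherwise, fix $a\in\Gamma$ with $Q(a,\cdot)\ne0$. Then fix integer values of all entries of $v$ except $v_0$, so that $Q$ remains nonzero and the $2^s$ roots $v_0=-\sum_ju_jv_j$ given by (4.2) are distinct.*

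*In both cases we only have to avoid the zeros of a nonzero polynomial of degree at most $2^\lambda+4^s$, so integers with $O(\lambda+s)$ bits suffice. We obtain a nonzero univariate polynomial with $2^s$ integer roots in $O(n(\lambda+n))$ operations. The conjecture then gives $\lambda\ge2^{\Omega(n)}$.*

## 7. Conclusion and Future Work

We have determined, for each fixed number of variables, the optimal order of the degree of necessary conditions of the form $G(x,\nabla f(x))=0$ that hold for all cost functions with no CQ. The condition of Iori and Ohtsuka can be written with degree of order $d^{n-1}$. In the worst case, this order is optimal among generically finite conditions that are weaker or stronger than theirs. Among all generically finite conditions of this form, the optimal order is $d^{n/2}$. For candidate sets of dimension less than $k$, the optimal orders for sequential and for general conditions are $d^{(n-1)/k}$ and $d^{n/(k+1)}$, respectively.

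Several questions remain. Our upper and lower bounds differ by factors that can be exponential in $n$, so the exact growth rate for fixed $d$ is unknown. Theorem 5.1 is an existence result, and an efficient algorithm for computing such a system would be needed in practice.

Finally, the weighted degree corresponds to cost functions of degree $d$. For quadratic cost functions, the ordinary degree in $(x,v)$ is the relevant measure. For $k=1$ and odd $n$, Proposition 4.1 with choice (I) and $s=(n-3)/2$ gives the lower bound $(d-1)d^{(n-3)/2}$, whereas Theorem 5.1 gives an upper bound of order $d^{n/2}$. We have not closed this gap of order $\sqrt d$.
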